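# On the optimal rate of convergence for pricing Bermudan and American options in case of estimated local volatility models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Bermudan and American options on $d$ assets in a uniformly elliptic local volatility model whose covariance matrix is Hölder smooth of order greater than two. For Lipschitz continuous semiconvex payoffs, the price is shown to be Lipschitz continuous in the covariance matrix with respect to a norm of order $-2$. For merely Lipschitz continuous payoffs the order is $-1$. The constant does not depend on the number of exercise dates, and nothing is assumed about the exercise region.

We apply this to a time-independent $\beta$-Hölder covariance matrix, $\beta>2$, which is unknown on a cube and is estimated from $n$ independent, conditionally Gaussian returns. Over Lipschitz continuous semiconvex payoffs the minimax rate for the price is $n^{-1/2}$ if $d\le3$, and $n^{-1/2}$ up to logarithms if $d=4$. For American options and $d\ge5$ it is exactly $(\log n/n)^{(\beta+2)/(2\beta+d)}$.

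AMS classification: Primary 60G40, 62G05; secondary 62C20, 91G20.

Key words and phrases: American options, local volatility, minimax rate of convergence, optimal stopping, plug-in estimates, robustness.

## 1 Introduction

Let the logarithms of the discounted prices of $d$ assets follow
$$dX_t=-\tfrac12\big(a_{ii}(t,X_t)\big)_{i=1,\dots,d}\,dt+a(t,X_t)^{1/2}\,dW_t,\qquad X_0=x_0, \tag{1}$$
where $W$ is a Wiener process and $a$ is the local covariance matrix. An option with maturity one and discounted payoff $f$ has the price
$$V^T(a,f)=\sup_\tau \mathbf E f(\tau,X_\tau).$$
The stopping times take values in $\{0,1/T,\dots,1\}$ for a Bermudan option ($T\in\mathbb N$), and in $[0,1]$ for an American option ($T=\infty$).

Regression based Monte Carlo methods (Longstaff and Schwartz (2001)) approximate this price when $a$ is given. In applications $a$ has to be estimated. Fromkorth and Kohler (2012) proved that suitable methods of this kind remain consistent in parametric Black–Scholes, GARCH and Merton models with estimated parameters. The simulation error can be reduced by generating more paths, but the error of the estimated model cannot. We ask how large this second error has to be when no parametric form of $a$ is known.

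Several results bear on this question. Ekström (2004) proved continuity of American prices in the volatility for $d=1$. Quantitative bounds follow from comparing paths (Krylov (1980)), from adapted Wasserstein distances (Backhoff-Veraguas et al. (2020)), or from the methods for viscosity solutions in Jakobsen and Karlsen (2002). They measure the error of the volatility in supremum or $L_2$-type norms. For $\beta$-Hölder coefficients such norms lead to the rate $n^{-\beta/(2\beta+d)}$ of nonparametric regression (Stone (1982)).

On the statistical side, Aït-Sahalia (1996) priced claims without early exercise using a nonparametric scalar diffusion coefficient. Gagliardini and Ronchetti (2013) estimated American prices in discrete time from a kernel estimate of the transition density. Kohler and Walk (2013) constructed universally consistent stopping rules. Christensen, Dexheimer and Strauch (2023) obtained minimax regret bounds for stopping a scalar diffusion with unknown drift.

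A European price averages out rapidly oscillating errors in $a$, and the error of a nonparametric estimate is largely of this kind. It is not clear that this averaging survives early exercise. The holder can react to the oscillations, the price need not be differentiable in $a$, and the exercise boundary can be very irregular.

Our main result is that it does survive. For uniformly elliptic coefficients of Hölder order greater than two and Lipschitz continuous semiconvex payoffs, the price gains two full derivatives, uniformly in $T$. In the regression model of Section 2 this gives the parametric rate for up to three assets, for every $\beta>2$. For comparison, the regression rate for $d=3$ and $\beta$ near two is about $n^{-2/7}$. For $d\ge5$ we find the exact minimax rate for American options, including the logarithm. To our knowledge both the stability bound and these rates are new.

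Some of the tools are known in other settings.

- Lemma 2 is a semigroup form of Bony's (1981) paraproduct decomposition, cf. Bailleul and Bernicot (2016).
- Inequality (8) is a discrete Lewy–Stampacchia inequality.
- The exponents are those of density estimation in negative order norms (Uppal, Singh and Póczos (2019), Niles-Weed and Berthet (2022)).
- Priors with matching moments were used by Lepski, Nemirovski and Spokoiny (1999).

Section 2 defines the estimates and Section 3 states the main results. Section 4 applies them to calibrated models. Section 5 contains the proofs.

## 2 Definition of the estimates

We use two classes of payoff functions. The class $\mathcal F_1$ consists of all $f$ with
$$|f(t,x)-f(s,y)|\le|x-y|+|t-s|^{1/2}.$$
The class $\mathcal F_2\subset\mathcal F_1$ consists of all $f$ such that
$$|f(t,x)-f(s,y)|\le|x-y|+|t-s|\quad\text{and}\quad x\mapsto f(t,x)+|x|^2/2\text{ is convex}.$$
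Up to a constant factor, $\mathcal F_2$ contains basket puts and puts on the minimum of several assets, and $\mathcal F_1$ contains bear spreads and capped straddles.

Fix $\beta>2$ and $\Lambda\ge2$, and put $D=[-1,1]^d$. Let $C^\beta(\Lambda)$ be the ball of radius $\Lambda$ in the Hölder space of order $\beta$ on $\mathbb R^d$. Let $\mathcal A_\beta$ be the set of time-independent symmetric matrix functions $a$ with entries in $C^\beta(\Lambda)$, with $a\ge\Lambda^{-1}I$, and with $a=I$ outside $D$. Let $\Pi_\beta$ be the set of probability densities in $C^\beta(\Lambda)$ which vanish outside $[-2,2]^d$ and are at least $1/\Lambda$ on $D$. We take $\Lambda$ so large that $\Pi_\beta\ne\emptyset$.

We observe independent pairs $(Z_1,Y_1),\dots,(Z_n,Y_n)$, $n\ge3$, where
$$Z_i\text{ has density }\pi\in\Pi_\beta,\qquad Y_i\mid Z_i\sim N(0,a(Z_i)),\qquad a\in\mathcal A_\beta. \tag{2}$$
Both $a$ and $\pi$ are unknown. This is the regression idealization of high-frequency data: $Z_i$ is a vector of log prices and $Y_i$ is the normalized return over the next short period.

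Let $(\psi_{jk})_{j\ge0,k}$ be an orthonormal wavelet basis of $L_2(\mathbb R^d)$ consisting of continuous, compactly supported functions. Level $j=0$ includes the scaling functions, and the other levels are orthogonal to all polynomials of degree at most $\beta$. Let $J$ be the largest integer with $2^J\le(n/\log n)^{1/(2\beta+d)}$. We choose $(\hat a_n,\hat\pi_n)$ as a measurable minimizer of
$$\max_{j\le J,\;k}\ \frac1{\sqrt{j+1}}\left|\frac1n\sum_{i=1}^n(1,Y_iY_i^\top)\,\psi_{jk}(Z_i)-\int(\pi',a'\pi')\,\psi_{jk}\right| \tag{3}$$
over $(a',\pi')\in\mathcal A_\beta\times\Pi_\beta$. A minimizer exists because this set is compact in the supremum norm.

The price is estimated by $V^T(\hat a_n,f)$. The estimated model depends neither on $f$ nor on $T$. Given the data it is a known Markov process, so regression based Monte Carlo methods can be applied to it. Their simulation error is to be added to the bounds below.

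## 3 Main results

### 3.1 Stability of the price

Fix $\kappa\in(2,3)$. Let $\|\cdot\|_\kappa$ be the parabolic Hölder norm of order $\kappa$ in space and $\kappa/2$ in time (the $H^{\kappa,\kappa/2}$-norm of Ladyženskaja, Solonnikov and Ural'ceva (1968)). Let $\mathcal M$ be the convex set of symmetric matrix functions on $[0,1]\times\mathbb R^d$ with $a\ge\Lambda^{-1}I$ and $\|a\|_\kappa\le\Lambda$. Here $a$ may depend on time.

Let $B$ be the unit ball of $\mathbb R^d$. For a bounded continuous function $\delta$ and $0<s\le1$ put
$$N_\delta(s)=\sup\left|\iint\delta(t+\lambda s,y+\sqrt s\,z)\,\zeta(\lambda,z)\,d\lambda\,dz\right|.$$
The supremum is over $t\in[0,1-s]$, $y\in\mathbb R^d$, and all $\zeta$ on $\mathbb R^{1+d}$ which vanish outside $(0,1)\times B$ and satisfy $\|\zeta\|_\kappa\le1$. Define
$$\|\delta\|_{-\gamma}=\int_0^1N_\delta(s)\,s^{\gamma/2-1}\,ds\qquad(\gamma=1,2).$$
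This is a norm of Besov type $B^{-\gamma}_{\infty,1}$. For example, $\delta=\varepsilon\cos(x^{(1)}/h)$ has supremum norm $\varepsilon$, whereas $\|\delta\|_{-\gamma}=O(\varepsilon h^\gamma)$.

**Theorem 1.** *There is a constant $C=C(d,\kappa,\Lambda)$ such that*
$$|V^T(\bar a,f)-V^T(a,f)|\le C\,\|\bar a-a\|_{-\gamma}$$
*for all $a,\bar a\in\mathcal M$, $\gamma\in\{1,2\}$, $f\in\mathcal F_\gamma$, $x_0\in\mathbb R^d$ and $T\in\mathbb N\cup\{\infty\}$.*

### 3.2 Upper bounds

Put
$$r_n(\gamma)=\begin{cases}n^{-1/2},&d<2\gamma,\\ n^{-1/2}(\log n)^{3/2},&d=2\gamma,\\ (\log n/n)^{(\beta+\gamma)/(2\beta+d)},&d>2\gamma.\end{cases}$$

**Theorem 2.** *In model (2) we have, for $\gamma\in\{1,2\}$,*
$$\mathbf E\Big\{\sup_{T,\;x_0,\;f\in\mathcal F_\gamma}|V^T(\hat a_n,f)-V^T(a,f)|\Big\}\le C\,r_n(\gamma),$$
*where $C$ depends only on $d,\beta,\Lambda$ and the wavelet basis.*

The proof uses only that $Y_i$ is conditionally sub-Gaussian, uniformly in $Z_i$, and that $\mathbf E\{Y_iY_i^\top|Z_i\}=a(Z_i)+O(n^{-1/2})$. It therefore also covers normalized increments of the diffusion started at $Z_i$, over periods of length at most $n^{-1/2}$. These may have an unknown historical drift with given bounds on its size and Lipschitz constant.

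### 3.3 Lower bounds

Let $x_0=0$, fix any $\pi\in\Pi_\beta$, and put
$$R_n(T,f)=\inf_{\hat V}\sup_{a\in\mathcal A_\beta}\mathbf E|\hat V-V^T(a,f)|.$$
The infimum is over all estimates in model (2). They may depend on $\pi$, $T$ and $f$. Let
$$f^*(t,x)=-x^{(1)}-t/2.$$
This payoff belongs to $\mathcal F_2$. It describes a variance swap which the holder may terminate, since $f^*(t,X_t)$ equals $\frac12\int_0^t(a_{11}(X_v)-1)\,dv$ plus a martingale.

**Theorem 3.** *Let $\eta>0$. There is $c>0$ such that the following holds for all sufficiently large $n$.*

*a) For every $T\in\mathbb N\cup\{\infty\}$,*
$$R_n(T,f^*)\ge c\max\{n^{-1/2},\,n^{-(\beta+2)/(2\beta+d)}\}.$$

*b) For $n^\eta\le T\le\infty$,*
$$R_n(T,f^*)\ge c\,(\log n/n)^{(\beta+2)/(2\beta+d)}.$$

*c) For some $f_n\in\mathcal F_1$,*
$$R_n(\infty,f_n)\ge c\,n^{-(\beta+1)/(2\beta+d)}/\log n.$$

Thus $r_n(2)$ is the exact minimax rate over $\mathcal F_2$ if $d\le3$ (for every $T$), and if $d\ge5$ and $T\ge n^\eta$. In the remaining cases it is optimal up to a logarithmic factor, and so is $r_n(1)$ for American options with payoffs in $\mathcal F_1$. We do not determine these remaining logarithmic factors.

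## 4 Application to calibrated models

For $d=1$ the model is often calibrated to the European call prices
$$C^a(t,y)=\mathbf E(e^{X_t}-e^y)^+.$$
Recovering $a$ by the formula of Dupire (1994) costs two derivatives. By Theorem 1, pricing an American option gains them back, up to a logarithm.

**Corollary 1.** *Let $d=1$, and let $a,\bar a\in\mathcal M$ agree outside a compact set $K\subset(0,1]\times\mathbb R$. If $\sup|C^{\bar a}-C^a|\le\varepsilon\le1/2$, then*
$$|V^T(\bar a,f)-V^T(a,f)|\le C(\kappa,\Lambda,K,x_0)\,\varepsilon\log(1/\varepsilon)$$
*for all $f\in\mathcal F_2$ and $T\in\mathbb N\cup\{\infty\}$.*

## 5 Proofs

We write $\lesssim$ for inequality up to a constant factor, and $\asymp$ if this holds in both directions. In Sections 5.1–5.3 these factors, and the constants $c,C$, depend only on $d,\kappa,\Lambda$.

### 5.1 Auxiliary lemmas

Let $a\in\mathcal M$. The generator of (1) is $a:\mathcal D=\sum_{i,j}a_{ij}\mathcal D_{ij}$, where
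$$\mathcal D_{ij}=\tfrac12(\partial_i\partial_j-1_{\{i=j\}}\partial_i).$$
Denote the transition operators by $P_{t,u}$ and their densities by $p_{t,u}(x,y)$. Let $b_s$ be the uniform density on $\sqrt sB$, and put
$$g_s(z)=s^{-d/2}(1+|z|^2/s)^{-(d+4)/2}.$$
The following elementary properties are used throughout:

- $g_s(z+y)\asymp g_r(z)$ if $r\asymp s$ and $|y|\lesssim\sqrt s$;
- $g_s(z)\lesssim(s/r)^2g_r(z)$ if $s\le r$ and $|z|\ge\sqrt r$;
- $g_s*g_r\lesssim g_{s+r}$, $\ |\nabla g_s|\lesssim s^{-1/2}g_s$ and $|D^2g_s|\lesssim s^{-1}g_s$.

For a Lipschitz function $\varphi$, let $M_s\varphi$ denote any one of
$$s^{-1}g_s*|\varphi|,\qquad s^{-1/2}g_s*|\nabla\varphi|,\qquad g_s*(|D^2\varphi|+|\nabla\varphi|). \tag{4}$$
The third choice is allowed if $D^2\varphi$ is a measure. Write $F^{t,y,s}(\lambda,z)=F(t+\lambda s,y+\sqrt s\,z)$.

**Lemma 1.** *Let $0\le t<t+s\le1$.*

*a) We have $b_s(y-x)\lesssim p_{t,t+s}(x,y)\lesssim G_s(y-x)\lesssim g_s(y-x)$, where $G_s$ is the $N(0,CsI)$ density.*

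*b) For $F(v,z)=p_{t,v}(x,z)$ we have $\|F^{t,y,s}\|_\kappa\lesssim g_s(x-y)$ on $[1/4,1]\times B$.*

*c) For Lipschitz $\varphi$ and $U(v,z)=P_{v,t+s}\varphi(z)$ we have*
$$\|(\nabla U)^{t,y,s}\|_\kappa+\|(D^2U)^{t,y,s}\|_\kappa\lesssim M_s\varphi(y)\quad\text{on }[0,3/4]\times B.$$
*Moreover, $|\nabla P_{t,t+s}\varphi|\lesssim s^{-1/2}g_s*|\varphi|$.*

**Proof.** The generator can be written in divergence form with bounded drift. So a) follows from the two-sided Gaussian bounds of Aronson (1967).

For b) and c) we use the interior Schauder estimate (Ladyženskaja, Solonnikov and Ural'ceva (1968), Theorems III.12.1 and IV.10.1). It applies to uniformly parabolic equations whose coefficients have bounded Hölder norms of noninteger order $l$. Away from the parabolic boundary of a cylinder, it bounds the norm of order $l+2$ of a solution by a constant times the sum of its supremum and the norm of order $l$ of the right-hand side. The constant is uniform under our rescaling because $s\le1$.

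The forward equation, written in nondivergence form, has coefficients of order $l=\kappa-2$. Applying the estimate on $[1/8,1]\times2B$ and using a) gives b).

For c) let $\ell$ be affine. Then $U-\ell$ solves the backward equation with right-hand side $-a:\mathcal D\ell$. On the rescaled cylinder $[0,7/8]\times2B$ we have, with a larger $C$ in $G_s$,
$$|U-\ell|\lesssim G_s*|\varphi-\ell|(y)+s|\nabla\ell|.$$
The estimate with $l=\kappa$ therefore bounds the norms in c) by a constant times
$$s^{-1}G_s*|\varphi-\ell|(y)+|\nabla\ell|.$$
Choose $\ell=0$, or $\ell$ constant with the same mean as $\varphi$ under $G_s(\cdot-y)$, or $\ell$ with the same mean and the same mean gradient. The Gaussian $L_1$-Poincaré inequality
$$\int\Big|\varphi-\int\varphi\, G_s\Big|\,G_s\lesssim\sqrt s\int|\nabla\varphi|\,G_s,$$
used zero, one or two times, gives the three bounds in (4). The last assertion follows from the same Schauder estimate with $\ell=0$. □

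Let $\delta$ be a bounded continuous matrix function and write $\delta_v=\delta(v,\cdot)$. For Lipschitz $\varphi$ define
$$\dot P_{t,u}\varphi=\int_t^uP_{t,v}(\delta_v:\mathcal DP_{v,u}\varphi)\,dv.$$
The integrand is $O((u-v)^{-1/2})$ by Lemma 1. Fix a smooth probability density $w$ supported in $(1/4,3/4)$. Put $w_1(\lambda)=\lambda w(\lambda)$, $w_2(\lambda)=(1-\lambda)w(\lambda)$ and
$$K^i_{t,t+s}\varphi=\int w_i(\lambda)\,P_{t,t+\lambda s}(\delta_{t+\lambda s}:\mathcal DP_{t+\lambda s,t+s}\varphi)\,d\lambda.$$

**Lemma 2.** *We have*
$$\dot P_{t,u}=\int_0^{u-t}\big(K^1_{t,t+s}P_{t+s,u}+P_{t,u-s}K^2_{u-s,u}\big)\,ds \tag{5}$$
*and*
$$|K^i_{t,t+s}\varphi|\lesssim N_\delta(s)\,M_s\varphi\qquad(i=1,2). \tag{6}$$

**Proof.** Let $\Psi(v)$ be the integrand defining $\dot P_{t,u}$. The right-hand side of (5) equals
$$\int w(\lambda)\int_0^{u-t}\big(\lambda\Psi(t+\lambda s)+(1-\lambda)\Psi(u-(1-\lambda)s)\big)\,ds\,d\lambda.$$
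For each $\lambda$ the inner integral is $\int_t^u\Psi$. This proves (5).

Let $\xi$ be a smooth probability density supported in $B$. With $F$ and $U$ as in Lemma 1,
$$K^i_{t,t+s}\varphi(x)=\int\!\!\iint\delta^{t,y,s}:\Big[w_i(\lambda)\xi(z)\,F^{t,y,s}\,(\mathcal DU)^{t,y,s}\Big]\,d\lambda\,dz\,dy.$$
By Lemma 1, the bracket is a test function whose norm $\|\cdot\|_\kappa$ is $\lesssim g_s(x-y)M_s\varphi(y)$. Since $g_s*M_s\varphi\lesssim M_s\varphi$, we obtain (6). □

### 5.2 Two lemmas on the stopping problem

Let $T<\infty$ and $\Delta=1/T$. We call $0,\Delta,\dots,1$ the *dates*. Let $f\in\mathcal F_\gamma$ and write $f_t=f(t,\cdot)$. For dates $t$ define the continuation values and values by
$$q_1=0,\quad V_1=f_1,\qquad q_t=P_{t,t+\Delta}V_{t+\Delta},\quad V_t=\max\{f_t,q_t\}\quad(t<1).$$
Put $\mu_t=V_t-q_t$ for all dates. For $t<1$ we have $\mu_t=(f_t-q_t)^+$, and we set $S_t=\{\mu_t>0\}$. Set $S_1=\mathbb R^d$. The first date $\tau$ with $X_\tau\in S_\tau$ is an optimal stopping time.

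For $t-\Delta<v<t$ put $V_v=P_{v,t}V_t$. Then
$$V_v=\sum_{\text{dates }u\ge v}P_{v,u}\mu_u\qquad(0\le v\le1). \tag{7}$$

The coefficients of (1) have two bounded derivatives in space and one in time. By the standard moment estimates (Krylov (1980), Chapter 2), solutions with the same Wiener process and different starting points satisfy
$$\mathbf E\sup_v|X^{x+y}_v-X^x_v|^2\lesssim|y|^2,\qquad\mathbf E\sup_v|X_v^{x+y}+X_v^{x-y}-2X_v^x|\lesssim|y|^2.$$
Likewise, shifting the time argument of $a$ by $\Delta$ changes the solution by $O(\Delta)$ in expected supremum norm.

The functions $V_v$ and $q_t$ are suprema of expected payoffs over stopping times of the Wiener process. Hence they have Lipschitz constant $\lesssim1$. If $\gamma=2$, then also $D^2V_v\ge-CI$. In this case semiconvexity of $f$ gives $P_{t,t+\Delta}f_{t+\Delta}\ge f_t-C\Delta$, so
$$0\le\mu_t\lesssim\Delta\,1_{S_t}\qquad(t<1,\ \gamma=2). \tag{8}$$

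The first lemma bounds the second derivatives of the value function, on average, near a stopped path. For $\gamma=2$ let $\Gamma_t$ be the measure $dx+|D^2V_t|$.

**Lemma 3.** *Let $\gamma=2$, let $\rho$ be a stopping time with values in the dates, and let $s\le1$ be a positive multiple of $\Delta$. Then $g_1*\Gamma_1\lesssim1$ and*
$$\mathbf E\{g_s*\Gamma_{\rho+s}(X_\rho);\ \rho+s\le1\}\lesssim1.$$

**Proof.** Semiconvexity gives $\Gamma_t\lesssim C\,dx+\operatorname{tr}D^2V_t$. One integration by parts then yields $g_1*\Gamma_1\lesssim1$.

*Step 1: a dominating martingale.* Put
$$H=(q_{1-\Delta}-f_{1-\Delta})^+/\Delta,\qquad m_t=P_{t,1-\Delta}H.$$
The backward equation and Lemma 1 c) give $H\lesssim1+\Delta^{-1}\int_0^\Delta g_r*\Gamma_1\,dr$. Hence $g_1*H\lesssim1$.

Let $t\ge\Delta$ be a date and let $v$ be a subgradient of the semiconvex function $V_t$ at $x$. The function
$$z\mapsto V_t(x+z)-V_t(x)-v\cdot z+C|z|^2$$
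is nonnegative. Integrating it against both sides of the lower bound in Lemma 1 a) gives
$$q_{t-\Delta}-V_t+C\Delta\ge c\,(b_\Delta*V_t-V_t).$$
By Green's formula, $b_\Delta*V_t-V_t=\Delta\cdot\omega*\operatorname{tr}D^2V_t$, where $\omega\ge0$ is supported in $\sqrt\Delta B$ and has mass $1/(2d+4)$. Since $g_s*\omega\asymp g_s$ for $s\ge\Delta$, we get
$$g_s*\Gamma_t\lesssim1+\Delta^{-1}g_s*(V_{t-\Delta}-V_t)^+.$$

We have $V_{1-\Delta}=f_{1-\Delta}+\Delta H$. So $V_{t-\Delta}$ is at most $\Delta m_{t-\Delta}$ plus the value of the stopping problem with dates $t-\Delta,\dots,1-\Delta$. That problem is the one defining $V_t$, with the time arguments of $a$ and $f$ shifted by $\Delta$. Its value is therefore at most $V_t+C\Delta$. Consequently
$$g_s*\Gamma_t\lesssim1+g_s*m_{t-\Delta}. \tag{9}$$

*Step 2: removing the convolution.* Let $t\le1-s$ be a date. Put $R=1-t-s$ and $m=m_{t+s-\Delta}$. We claim that
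$$g_s*m\lesssim1_{\{R>s\}}\,m_t+\sqrt{s/(1-t)}\;g_{1-t}*H. \tag{10}$$
For $R\le s$ this follows from Lemma 1 a).

Let $R>s$. By Lemma 1, $m\lesssim g_R*H$ and $|\nabla m|\lesssim R^{-1/2}g_R*H$. Use the gradient bound for $|z|\le\sqrt R$, and $g_s\lesssim(s/R)^2g_R$ elsewhere. This gives
$$\int k(z)\,|m(x+z)-m(x)|\,dz\lesssim\sqrt{s/R}\;g_R*H(x)$$
for $k=g_s/\int g_s$. The same bound holds for $k=p_{t,t+s-\Delta}(x,x+\cdot)$, which is the point mass at zero if $s=\Delta$. The average of $m(x+\cdot)$ under the second kernel is $m_t(x)$. Since $R\asymp1-t$, this proves (10).

*Step 3: expectations.* The event $\{1-\rho-s>s\}$ is empty unless $\Delta<1/2$. In that case optional stopping gives
$$\mathbf E\{m_\rho(X_\rho);\ \rho<1\}\le m_0(x_0)\lesssim g_1*H(x_0)\lesssim1.$$
For the second term of (10), let $r\in\{1,\frac12,\frac14,\dots\}$. On the event $\{r/2<1-\rho\le r\}$ the lower bound in Lemma 1 a) gives
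$$g_{1-\rho}*H\lesssim P_{\rho,1}(g_r*H).$$
So this event contributes at most a constant times
$$\sqrt{s/r}\;\mathbf E\,g_r*H(X_1)\lesssim\sqrt{s/r}.$$
Only $r\ge s$ occur, and the sum over these $r$ is bounded. Together with (9) and (10), this proves the lemma. □

The kernel $g_s$ has heavier tails than the transition density. The next lemma allows us to replace it by the transition density before the exercise time.

**Lemma 4.** *Let $u$ be a date, $0<s\le u$, and let $\varphi\ge0$ be bounded and measurable. Then*
$$\mathbf E\{g_s*\varphi(X_{u-s});\tau>u-s\}\lesssim\mathbf E\{\varphi(X_u);\tau>u-s\}+\sum_{\rho\in\{0,\tau\}}\mathbf E\Big\{\Big(\frac s{u-\rho}\Big)^{\kappa/2}g_{u-\rho}*\varphi(X_\rho);\ \rho\le u-s\Big\}.$$

**Proof.** Let $k_1$ be $1_B$ times a polynomial of degree at most two, chosen to have the same moments as $g_1$ up to order two. Put $k_s=s^{-d/2}k_1(\cdot/\sqrt s)$ and $\tilde g_s=g_s-k_s$. By Lemma 1 a), $|k_s*\varphi|\lesssim P_{u-s,u}\varphi$. This gives the first term.

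For bounded $\phi$ the Markov property gives
$$\mathbf E\{\phi(X_v);\tau>v\}=P_{0,v}\phi(x_0)-\mathbf E\{P_{\tau,v}\phi(X_\tau);\tau\le v\}. \tag{11}$$
We apply this to $\phi=\tilde g_s*\varphi$ and $v=u-s$. It remains to show that
$$\Big|\int p_{t,t+R}(x,y+z)\,\tilde g_s(z)\,dz\Big|\lesssim\Big(\frac s{R+s}\Big)^{\kappa/2}g_{R+s}(x-y).$$
For $0\le R\le s$ this follows from $|\tilde g_s|\lesssim g_s$.

For $R>s$ subtract from $p_{t,t+R}(x,y+z)$ its second order Taylor polynomial in $z$, which integrates to zero against $\tilde g_s$. For $|z|\le\sqrt R$ the remainder is $\lesssim(|z|/\sqrt R)^\kappa g_R(x-y)$ by Lemma 1 b), and $\int|z|^\kappa g_s\lesssim s^{\kappa/2}$. For $|z|>\sqrt R$ the remainder is
$$\lesssim g_R(x-y-z)+g_R(x-y)|z|^2/R,$$
and $|\tilde g_s(z)|\lesssim(s/R)^2g_R(z)$. Both parts satisfy the required bound. □

### 5.3 Proof of Theorem 1

Rounding stopping times up to the next date shows that $V^T\to V^\infty$. So we may assume $T<\infty$. Put $\delta=\bar a-a$, $N=N_\delta$ and
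$$\Phi(\alpha)=V^T(a+\alpha\delta,f)\qquad(0\le\alpha\le1).$$

*Step 1: the derivative.* Fix $\alpha$ and use the notation of Sections 5.1 and 5.2 for the model $a+\alpha\delta\in\mathcal M$. Apply the rule $\tau$, defined by the sets $S_t$, in the model with parameter $\alpha'$. We have $V_t=q_t$ before $\tau$ and $V_\tau=f_\tau$ at $X_\tau$. Itô's formula between the dates therefore gives
$$\Phi(\alpha')-\Phi(\alpha)\ge(\alpha'-\alpha)\,\mathbf E^{\alpha'}\int_0^\tau(\delta_v:\mathcal DV_v)(X_v)\,dv. \tag{12}$$
For $t-\Delta<v<t$ the integrand is $O((t-v)^{-1/2})$. Exchanging $\alpha$ and $\alpha'$ shows that $\Phi$ is Lipschitz continuous, with a constant that may depend on $T$.

The expectation in (12) is continuous in $\alpha'$. Indeed, the finite-dimensional laws at positive times are weakly continuous in $\alpha'$, and by Lemma 1 a) their densities have a common integrable bound. So expectations of bounded measurable functions are continuous too. Hence, wherever $\Phi$ is differentiable,
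$$\Phi'(\alpha)=\mathbf E\int_0^\tau(\delta_v:\mathcal DV_v)(X_v)\,dv=\sum_{\text{dates }u}\Big(\dot P_{0,u}\mu_u(x_0)-\mathbf E\{\dot P_{\tau,u}\mu_u(X_\tau);\tau<u\}\Big).$$
The second equality uses (7). Now (5), (7) and (11) give
$$\Phi'(\alpha)=\int_0^1\big(I_1(s)+I_2(s)\big)\,ds,$$
where
$$I_1(s)=K^1_{0,s}V_s(x_0)-\mathbf E\{K^1_{\tau,\tau+s}V_{\tau+s}(X_\tau);\ \tau+s\le1\},$$
$$I_2(s)=\sum_{\text{dates }u\ge s}\mathbf E\{K^2_{u-s,u}\mu_u(X_{u-s});\ \tau>u-s\}.$$
It suffices to prove
$$|I_1(s)|+|I_2(s)|\lesssim N(s)\,s^{\gamma/2-1}. \tag{13}$$

*Step 2: the term $I_1$ and the last date.* For $\gamma=1$, inequality (6) with the second choice in (4) gives the required bound for $I_1$ and for the term $u=1$ of $I_2$.

Let $\gamma=2$, $s'=\Delta\lceil s/\Delta\rceil$ and $\rho\in\{0,\tau\}$. We have $V_{\rho+s}=P_{\rho+s,\rho+s'}V_{\rho+s'}$. So (6) and Lemma 1 c) give
$$|K^1_{\rho,\rho+s}V_{\rho+s}|\lesssim N(s)\,g_{s'}*\Gamma_{\rho+s'}.$$
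By Lemma 3, $|I_1(s)|\lesssim N(s)$. The term $u=1$ of $I_2$ is
$$\lesssim N(s)\,\mathbf E\,g_s*\Gamma_1(X_{1-s})\lesssim N(s)\,g_1*\Gamma_1(x_0)\lesssim N(s).$$

Let $I_3(s)$ be the sum of the terms of $I_2(s)$ with $u<1$. For bounded functions $\varphi_u\ge0$ which vanish outside $S_u$, put
$$Q_s(\varphi)=\sum_{\text{dates }s\le u<1}\mathbf E\{g_s*\varphi_u(X_{u-s});\ \tau>u-s\}.$$
If $\varphi_u(X_u)\ne0$, then $\tau\le u$. So Lemma 4 yields
$$Q_s(\varphi)\lesssim\mathbf E\sum_{\tau\le u<\tau+s}\varphi_u(X_u)+\sum_{\rho\in\{0,\tau\}}\mathbf E\sum_{u\ge\rho+s}\Big(\frac s{u-\rho}\Big)^{\kappa/2}g_{u-\rho}*\varphi_u(X_\rho), \tag{14}$$
where $u$ runs over dates smaller than one. Since $\kappa>2$, the choice $\varphi_u=1_{S_u}$ gives
$$Q_s(1_S)\lesssim s/\Delta\qquad(s\ge\Delta). \tag{15}$$

*Step 3: $s\ge\Delta$.* The first choice in (4) gives
$$|I_3(s)|\lesssim N(s)\,s^{-1}Q_s(\mu).$$
For $\gamma=2$, (8) and (15) give $Q_s(\mu)\lesssim s$, as required.

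Let $\gamma=1$. Let $t$ be a date, $r\ge\Delta$, and let $t'$ be the first date not smaller than $\min\{t+r,1\}$. Postponing any earlier exercise to $t'$ costs at most $C\sqrt{t'-t}$. So by (7),
$$\sum_{t\le u<t'}P_{t,u}\mu_u=V_t-P_{t,t'}V_{t'}\lesssim\sqrt r. \tag{16}$$
In particular the $\mu_u$ with $u<1$ are bounded, and the first term of (14) with $\varphi=\mu$ is $\lesssim\sqrt s$.

In the second term group the dates by $r\le u-\rho<2r$, where $r=s,2s,4s,\dots$. For these dates Lemma 1 a) gives
$$g_{u-\rho}*\mu_u\lesssim g_r*(P_{\rho,u}\mu_u).$$
By (16), the second term is $\lesssim\sum_r(s/r)^{\kappa/2}\sqrt r\lesssim\sqrt s$. Thus $Q_s(\mu)\lesssim\sqrt s$, as required.

*Step 4: $s<\Delta$.* Now $\{\tau>u-s\}=\{\tau>u-\Delta\}$. We condition on the path up to time $u-\Delta$ and use $g_{\Delta-s}*g_s\lesssim g_\Delta$. Note that $|\nabla\mu_u|\lesssim1_{S_u}$ almost everywhere. For $\gamma=1$, the second choice in (4) and (15) give
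$$|I_3(s)|\lesssim N(s)\,s^{-1/2}Q_\Delta(1_S)\lesssim N(s)\,s^{-1/2}.$$

For $\gamma=2$ put $\varphi_u=(1+|D^2q_u|)1_{S_u}$. Approximate the positive part in $\mu_u=(f_u-q_u)^+$ by smooth convex functions vanishing on $(-\infty,0]$. This shows that $D^2\mu_u\ge-\varphi_uI$ in the sense of measures. Hence
$$|D^2\mu_u|\lesssim C\varphi_u+\operatorname{tr}D^2\mu_u.$$
By (8),
$$|g_\Delta*\operatorname{tr}D^2\mu_u|\lesssim\Delta^{-1}g_\Delta*\mu_u\lesssim g_\Delta*1_{S_u}.$$
So $g_\Delta*(|D^2\mu_u|+|\nabla\mu_u|)\lesssim g_\Delta*\varphi_u$, and the third choice in (4) gives
$$|I_3(s)|\lesssim N(s)\,Q_\Delta(\varphi).$$
By Lemma 1 c), $\varphi_u\lesssim g_\Delta*\Gamma_{u+\Delta}$. Therefore (14) and Lemma 3 give
$$Q_\Delta(\varphi)\lesssim\sum_{\rho\in\{0,\tau\}}\ \sum_{j\ge1}j^{-\kappa/2}\,\mathbf E\{g_{j\Delta}*\Gamma_{\rho+j\Delta}(X_\rho);\ \rho+j\Delta\le1\}\lesssim1.$$
This proves (13). Integration over $s$ and $\alpha$ completes the proof. □

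### 5.4 Proof of Theorem 2

From now on constants may also depend on $\beta$ and the wavelet basis. Take $\kappa=\min\{\beta,5/2\}$. Then $\mathcal A_\beta\subset\mathcal M$ after enlarging the constant in the definition of $\mathcal M$.

Let $\epsilon_n$ be the value of (3) at the true pair $(a,\pi)$. At level $j$ only $O(2^{jd})$ indices $k$ contribute. For $m\ge2$ the $m$-th absolute moment of each summand in (3) is at most $m!\,C^m2^{jd(m-2)/2}$. Moreover, $2^{jd}(j+1)\lesssim n$ for $j\le J$. Bernstein's inequality therefore gives, for $x\ge1$,
$$\mathbf P\{\sqrt n\,\epsilon_n>x\}\lesssim\sum_{j\ge0}2^{jd}e^{-cx(j+1)}.$$
Hence $\mathbf E\epsilon_n\lesssim n^{-1/2}$.

Let $F$ be a component of $(\hat\pi_n-\pi,\ \hat a_n\hat\pi_n-a\pi)$. Let $F_j$ be the $j$-th level of its wavelet expansion, and put
$$c_j=2^{jd/2}\max_k\Big|\int F\psi_{jk}\Big|.$$
Minimality in (3) gives $c_j\le2\epsilon_n2^{jd/2}\sqrt{j+1}$ for $j\le J$. Hölder smoothness gives $c_j\lesssim2^{-j\beta}$ for all $j$.

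We have $\|F_j\|_\infty\lesssim c_j$. If $4^js>1$, we can subtract a second order Taylor polynomial from the test function on the support of each wavelet. Thus
$$N_{F_j}(s)\lesssim c_j\min\{1,(4^js)^{-\kappa/2}\}.$$
Since $\kappa>\gamma$, integration gives $\|F_j\|_{-\gamma}\lesssim2^{-j\gamma}c_j$. Consequently
$$\mathbf E\|F\|_{-\gamma}\lesssim n^{-1/2}\sum_{j\le J}2^{j(d/2-\gamma)}\sqrt{j+1}+2^{-J(\beta+\gamma)}\lesssim r_n(\gamma).$$

Composing $\pi$ with a smooth function that equals $1/x$ for $x\ge1/\Lambda$, we obtain a function $\phi$ with $\|\phi\|_\kappa\lesssim1$ and $\phi\pi=1$ on $D$. Since $\hat a_n=a$ outside $D$,
$$\hat a_n-a=\phi\cdot\big((\hat a_n\hat\pi_n-a\pi)-\hat a_n(\hat\pi_n-\pi)\big).$$
A factor with bounded norm $\|\cdot\|_\kappa$ can be absorbed in the test function, so multiplication by it is bounded for $\|\cdot\|_{-\gamma}$. Hence $\mathbf E\|\hat a_n-a\|_{-\gamma}\lesssim r_n(\gamma)$, and Theorem 1 gives the assertion. □

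### 5.5 Proof of Theorem 3

We use models in which the price is explicit. Let $A=\frac12\sum_i(\partial_i^2-\partial_i)$. For a small smooth function $\chi$ supported in $D$ put
$$a_\chi=(1-A\chi)^{-1}I.$$
The generator of this model is $(1-A\chi)^{-1}A$. Since $Af^*=1/2$, the process $f^*(t,X_t)-\chi(X_t)/2$ is a martingale. Therefore
$$V^T(a_\chi,f^*)=\tfrac12\Big(\sup_\tau\mathbf E\chi(X_\tau)-\chi(0)\Big). \tag{17}$$

Fix a smooth $\chi_0$ with values in $[0,1]$ which is supported in $(-\frac12,\frac12)^d$ and equals one on $[-\frac14,\frac14]^d$. Our functions $\chi$ will be sums of disjointly supported translates of $\varepsilon h^2\chi_0(\cdot/h)$, with coefficients in $[-2,2]$. If $\varepsilon\le c_0h^\beta$ with $c_0$ small, then $a_\chi\in\mathcal A_\beta$.

**a)** By Lemma 1 a) there is $M\ge1$ such that, in all these models, $\mathbf E\chi_0(X_s/h)\le1/2$ whenever $Mh^2\le s\le1$. Let $h\le M^{-1/2}$ and compare
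$$\chi=0\qquad\text{with}\qquad\chi=-\varepsilon h^2\chi_0(\cdot/h). \tag{18}$$
By (17) the two prices differ by at least $\varepsilon h^2/4$. The Kullback–Leibler divergence between the laws of the samples is $\lesssim n\varepsilon^2h^d$.

Take either $h=M^{-1/2}$ and $\varepsilon=c_0n^{-1/2}$, or $h=n^{-1/(2\beta+d)}$ and $\varepsilon=c_0h^\beta$. In both cases Pinsker's inequality shows that, for small $c_0$, the total variation distance is at most $1/2$. Then every estimate has risk $\gtrsim\varepsilon h^2$ in one of the two models.

**b)** We may assume $\eta\le1/(2\beta+d)$. Constants may now depend on $\eta$. Choose $h\asymp(\log n/n)^{1/(2\beta+d)}$ with $1/h\in\mathbb N$, and put $\varepsilon=c_0h^\beta$. Divide $D$ into cells of side length $h$ with centers $x_l$, and set
$$\chi_\theta(x)=\varepsilon h^2\sum_l\theta_l\,\chi_0((x-x_l)/h),\qquad\theta_l\in[0,2].$$
Then $\chi_\theta\ge0$ and $\chi_\theta(0)=0$.

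*The priors.* Let $k=\lfloor\eta\log n/(4\log11)\rfloor$. Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials for the nodes $0,1/k,\dots,1$. Then
$$\sum_i|\ell_i(2)|\le\sum_i\frac{(2k)^k}{i!\,(k-i)!}\le(4e)^k\le11^k.$$
Consider the signed measure with mass $1$ at the point $2$ and mass $-\ell_i(2)$ at $i/k$. It annihilates all polynomials of degree at most $k$. Let $\nu_1$ and $\nu_0$ be its normalized positive and negative parts. They have the same moments up to order $k$, and
$$\nu_0([0,1])=1,\qquad\nu_1(\{2\})\ge11^{-k}\ge n^{-\eta/4}.$$
Under prior $i\in\{0,1\}$ the $\theta_l$ are independent with law $\nu_i$.

*The priors cannot be distinguished.* Fix a cell $l$ and all other coordinates of $\theta$. The likelihood ratio of $\theta_l=\vartheta$ with respect to $\theta_l=0$ is
$$L(\vartheta)=\prod_{i=1}^n(1-\vartheta\phi(Z_i))^{d/2}\exp\big(\vartheta\phi(Z_i)|Y_i|^2/2\big),$$
where $\phi=\varepsilon h^2A[\chi_0((\cdot-x_l)/h)]$. This function is supported in the cell and satisfies $|\phi|\lesssim\varepsilon$.

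Choose a constant $R\ge4$ with $(2/R)^k\le n^{-3}$ for large $n$. For large $n$, $L$ is holomorphic in a neighborhood of $\{|\vartheta|\le R\}$. Under $\theta_l=0$, the absolute value of the $i$-th factor has conditional expectation, given $Z_i$,
$$\left(\frac{|1-\vartheta\phi(Z_i)|}{1-\phi(Z_i)\operatorname{Re}\vartheta}\right)^{d/2}\le1+CR^2\phi(Z_i)^2.$$
Since $n\varepsilon^2h^d\asymp c_0^2\log n$, a small $c_0$ gives
$$\mathbf E|L(\vartheta)|\le\exp(CR^2n\varepsilon^2h^d)\le n.$$
By Cauchy's formula, the $m$-th Taylor coefficient of $L$ has $L_1$-norm at most $nR^{-m}$. The moments of $\nu_0$ and $\nu_1$ agree up to order $k$, so
$$\mathbf E\Big|\int L\,d\nu_1-\int L\,d\nu_0\Big|\le n\sum_{m>k}(2/R)^m\le n^{-2}.$$
We replace $\nu_0$ by $\nu_1$ in one cell at a time. There are $O(n)$ cells, so the total variation distance between the two marginal laws of the sample tends to zero.

*The prices are separated.* Under prior $0$, (17) shows that the price is at most $\varepsilon h^2/2$.

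Under prior $1$ let $E=\{\chi_\theta=2\varepsilon h^2\}$. Since $T\ge n^\eta$, there is $u\in[n^{-\eta},2n^{-\eta}]$ whose multiples in $[0,1]$ are exercise dates. For a given cell, consider the cells all of whose points lie within distance $\sqrt u$ of all points of the given cell. Their number is
$$\gtrsim(\sqrt u/h)^d\gtrsim n^{\eta/3}.$$
By Chernoff's bound, a fraction of at least $n^{-\eta/4}/2$ of them have $\theta_l=2$, except with probability $\exp(-cn^{\eta/12})$. With prior probability tending to one this holds for all cells simultaneously.

Fix such a $\theta$. By Lemma 1 a), the diffusion started anywhere in $D$ is in $E$ after time $u$ with probability at least $cn^{-\eta/4}$. Choose a constant $t_0\in(0,1]$ such that, in all our models, $X$ leaves $D$ by time $t_0$ with probability at most $1/8$. The probability that $X$ misses $E$ at all times $u,2u,\dots\le t_0$ is then at most
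$$\tfrac18+(1-cn^{-\eta/4})^{\lfloor t_0/u\rfloor}\le\tfrac14$$
for large $n$. Stop at the first of these times at which $X\in E$, and at time one if there is none. By (17) the price is at least $3\varepsilon h^2/4$.

Comparing an estimate with $5\varepsilon h^2/8$ gives a test between the two priors. Its error probabilities sum to at least $1-o(1)$. Hence
$$R_n(T,f^*)\gtrsim\varepsilon h^2\asymp(\log n/n)^{(\beta+2)/(2\beta+d)}.$$

**c)** Use the models (18) with $h=n^{-1/(2\beta+d)}$ and $\varepsilon=c_0h^\beta$. Put $s=Mh^2$ and
$$F(x)=\exp(x^{(1)})-1-x^{(1)}.$$
Since $AF=1/2$, the process $F(X_t)-t/2-\chi(X_t)/2$ is a martingale. So the two values of $\mathbf EF(X_s)$ differ by at least $\varepsilon h^2/4$.

Put $\lambda=h\log n$ and $\varphi=\min\{F,\lambda^2\}/\lambda$. This function has a Lipschitz constant $\lesssim1$. By the Gaussian bound in Lemma 1 a), $\mathbf E(F(X_s)-\lambda^2)^+$ decreases faster than any power of $n$. Hence the two values of $\mathbf E\varphi(X_s)$ differ by $\gtrsim h^{\beta+1}/\log n$.

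For every stopping time $\tau$, the Burkholder–Davis–Gundy inequality gives
$$\mathbf E|\varphi(X_\tau)-\varphi(X_s)|\le C\,\mathbf E|\tau-s|^{1/2}.$$
So $\tau=s$ is optimal for the payoff
$$f_n(t,x)=c\big(\varphi(x)-C|t-s|^{1/2}\big),$$
which lies in $\mathcal F_1$ for small $c$. Its price is $c\,\mathbf E\varphi(X_s)$, and the assertion follows as in a). □

### 5.6 Proof of Corollary 1

Let $\mathcal D$ act on the variable $y$. Dupire's equation reads
$$\partial_tC^a=a\,\mathcal DC^a,\qquad\mathcal DC^a(t,y)=\tfrac12e^yp_{0,t}(x_0,y).$$
Choose a smooth function with compact support in $(0,1]\times\mathbb R$ which equals one on $K$, and let $\phi$ be its quotient by $\mathcal DC^a$. Aronson's lower bound and Lemma 1 b) give $\|\phi\|_\kappa\le C(\kappa,\Lambda,K,x_0)$.

With $E=C^{\bar a}-C^a$, subtracting the two Dupire equations gives
$$\bar a-a=\phi\cdot(\partial_tE-\bar a\,\mathcal DE).$$
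Integrating by parts against the test functions yields $N_{\bar a-a}(s)\le C\varepsilon/s$. Also $N_{\bar a-a}(s)\le C$. Hence
$$\|\bar a-a\|_{-2}\le C\int_0^1\min\{1,\varepsilon/s\}\,ds=C\varepsilon\,(1+\log(1/\varepsilon)),$$
and Theorem 1 applies. □
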